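\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\mathbf{D}}
\newcommand{\comp}{\textup{\textsc{comp}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\risk}{\bar L}
\newcommand{\eps}{\epsilon}

\title{Exact PAC-Bayes Rates for Informed Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The un-expected Bernstein bound of Mhammedi, Gr\"unwald and Guedj has two ingredients: \emph{informed priors}, learned from each half of the sample, and a stability term $V_n$ that replaces the empirical error. In their experiments, the first ingredient alone does about as well as both. We determine how far it can go. For classification with $e^d$ hypotheses under a Bernstein condition with exponent $\beta$, we find, up to constants, the smallest complexity term compatible with each level of excess risk. The lower bound holds for all learning algorithms, even if the priors know the data distribution. It follows that, up to a complexity-free term, the best informed PAC-Bayes-kl bound exceeds the optimal risk by $(d/n)^\alpha$ in the worst case, where $\alpha=2/(4-\beta)$ for $\beta<2/3$, $\alpha=(10-3\beta)/(20-10\beta)$ for $2/3<\beta\le 10/11$, and $\alpha=2/3$ beyond. For every $\beta>0$ this is polynomially faster than with a fixed prior, and polynomially slower than with $V_n$. The two breaks in the exponent are specific to classification: they disappear for real-valued losses.
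\end{abstract}

\section{Introduction}
Much of the recent progress on PAC-Bayesian bounds has come from better priors. A prior may depend on the data distribution \cite{catoni,lever}, or it may be learned from part of the sample \cite{ambroladze,dziugaite}. Mhammedi, Gr\"unwald and Guedj \cite{mgg} (MGG below) learn one prior from each half of the sample, so that every point is used both for training and for evaluation. Their complexity term $\comp_n$ is the sum of the divergences from the posterior to these two priors.

MGG also replace the empirical error $L_n$ in the usual term $\sqrt{L_n\cdot\comp_n/n}$ by a stability term $V_n$, and show that this gives fast rates under a Bernstein condition. Later work develops the same idea of subtracting a reference loss \cite{biggs,gsz,splitkl,recursive}. It is less clear how the credit should be divided between the two ingredients. Once Maurer's bound \cite{maurer} is given the same informed priors, it beats the bound with $V_n$ on seven of the eight datasets in \cite[Table 2]{mgg}. Moreover, a learner can shrink $\comp_n$ by reacting less to the data. How small can $\comp_n$ be made? Can it be made so small that $V_n$ becomes unnecessary?

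In this paper, we answer both questions for finite classes. Our main result (Theorem~\ref{thm:main}) gives the minimax trade-off between excess risk and $\comp_n$, up to constants, for every Bernstein exponent $\beta$. Table~\ref{tab:rates} shows the consequence for risk bounds. Informed priors alone do give a fast rate, although the bound still contains $\sqrt{\comp_n/n}$. But no choice of posterior and priors recovers the rate obtained with $V_n$. For $\beta=1$ and $\ln|\cH|=\sqrt n$, for example, the two rates are $n^{-1/3}$ and $\tilde O(n^{-1/2})$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $0<\beta<\frac23$ & $\frac23<\beta\le\frac{10}{11}$ & $\frac{10}{11}\le\beta\le1$\\
\midrule
kl bound, fixed prior & $1/2$ & $1/2$ & $1/2$\\[3pt]
kl bound, informed priors (this paper) & $\dfrac{2}{4-\beta}$ & $\dfrac{10-3\beta}{20-10\beta}$ & $\dfrac23$\\[9pt]
Bound with $V_n$ \cite{mgg} & $1/(2-\beta)$ & $1/(2-\beta)$ & $1/(2-\beta)$\\
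\bottomrule
\end{tabular}
\caption{The best exponent $\alpha$ such that a bound is within $O((\ln|\cH|/n)^\alpha)+\tilde O(n^{-1/2})$ of the optimal risk.}
\label{tab:rates}
\end{table}

Known lower bounds on such complexity terms concern thresholds on large domains \cite{bassily,livnimoran} and convex optimization in high dimension \cite{attias,livni}. Closest to ours are results on replicable learning of finite classes, which corresponds roughly to asking that $\comp_n=O(1)$. There the sample complexity is quadratic in $\ln|\cH|$, up to logarithms in the agnostic case \cite{stable} and, as Zhang \cite{zhang} showed following \cite{larsen}, also in the realizable case. These results are counterparts of one point on each of our curves for $\beta=0$ and $\beta=1$. We obtain the whole curve for every $\beta$, and it turns out that the natural interpolation between the two endpoints is wrong for $2/3\le\beta<1$.

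Our lower bound uses the fingerprinting method \cite{buv,dssuv} in its score form \cite{score}, which was applied to information complexity in \cite{attias,livni}. What is new is a family of hard problems that satisfy a Bernstein condition \emph{for a reason the learner cannot detect}. Our upper bound starts from the comparison of a Gibbs posterior with its population version \cite{catoni,lever}. For $\beta\ge2/3$ we add a penalty on the estimated distance to the risk minimizer, similar in spirit to the inverse sensitivity scores of differential privacy \cite{asi}.

\textbf{Contents.} Section~\ref{sec:setting} fixes the setting and states the rates of Table~\ref{tab:rates}. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:motivation} explains where its exponents come from. The lower bound is proved in Section~\ref{sec:analysis}. The matching upper bound and the remaining proofs are in the appendices.

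\section{Problem Setting, Background, and Simplified Version of Our Result}
\label{sec:setting}
\paragraph{Setting and Notation.} The sample $Z_1,\dots,Z_n$ is drawn i.i.d.\ from $\dist$, where $n=2m$, and its two halves are $Z_{\le m}$ and $Z_{>m}$. The class $\cH$ is finite. Unless stated otherwise, $\ell_h(z)\in\{0,1\}$ is the 0-1 loss of a binary classifier $h$. We write $L(h)$ for the risk and $L_n(h)$ for the empirical error. Given a risk minimizer $h_*\in\cH$, let
\[
\risk(h):=L(h)-L(h_*),\qquad \risk_n(h):=L_n(h)-L_n(h_*),\qquad \Delta(h):=\E[(\ell_h(Z)-\ell_{h_*}(Z))^2].
\]
These quantities extend to distributions on $\cH$ by averaging. For a half $S$ of the sample, $\E_S$ is the empirical mean over $S$, and $L_S,\risk_S,\Delta_S$ are the corresponding empirical quantities.

A learning algorithm $P$ maps samples to distributions on $\cH$. Its posterior is $P_n:=P(Z_{\le n})$, and its complexity term is
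\[
\comp_n:=\KL(P_n\|P(Z_{\le m}))+\KL(P_n\|P(Z_{>m})).
\]

\begin{definition}{\bf [Bernstein Condition (BC)]}
The distribution $\dist$ satisfies the $(\beta,B)$-BC if there is a risk minimizer $h_*$ such that $\Delta(h)\le B\cdot\risk(h)^\beta$ for all $h\in\cH$.
\end{definition}
Throughout, we fix $\beta\in[0,1]$ and $B\ge2$. The letters $c$ and $C$ denote small and large positive constants that depend only on $(\beta,B)$ and may change between occurrences.

\paragraph{Comparing Bounds.} We compare two upper bounds on $L(P_n)$, each valid with probability at least $0.95$. Let $\zeta_n:=2\ln(80\sqrt m)$. The first is the informed version of Maurer's bound \cite[Lemma 4]{mgg},\footnote{We use the logarithmic term produced by the union bound in the proof of that lemma. It exceeds the one printed in the statement by a constant.} valid for $m\ge8$:
\[
U^{\kl}_n:=\max\left\{u\in[0,1]:\ \kl(L_n(P_n)\|u)\le\frac{\comp_n+\zeta_n}{n}\right\},
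\]
where $\kl$ is the binary Kullback-Leibler divergence. The second is a relaxation of the un-expected Bernstein bound \cite[Corollary 1]{mgg}. For an estimator $\hat h$ and an absolute constant $C_0$,
\begin{align*}
U_n^{V}&:=L_n(P_n)+C_0\left(\sqrt{\frac{V_n(\comp_n+\zeta_n)}{n}}+\frac{\comp_n+\zeta_n}{n}+\sqrt{\frac{\zeta_n}{n}}\right),\\
V_n&:=\frac1n\,\E_{h\sim P_n}\Big[\sum_{i\le m}\big(\ell_h(Z_i)-\ell_{\hat h(Z_{>m})}(Z_i)\big)^2+\sum_{i>m}\big(\ell_h(Z_i)-\ell_{\hat h(Z_{\le m})}(Z_i)\big)^2\Big].
\end{align*}
We ask how close to $L(h_*)$ each bound can be brought by a good choice of algorithm. The answer is a corollary of Theorem~\ref{thm:main} below.

\begin{corollary}\label{cor:main}
Let $\beta>0$ and $C\le d\le cn$, and define
\[
\mathcal R:=\begin{cases}
(d/n)^{2/(4-\beta)} & \text{if } \beta<2/3,\\
(d/n)^{3/5}\,\ln^{-1/10}(n/d) & \text{if } \beta=2/3,\\
(d/n)^{(10-3\beta)/(20-10\beta)} & \text{if } 2/3<\beta\le10/11,\\
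(d/n)^{2/3} & \text{if } \beta\ge10/11.
\end{cases}
\]
{\bf (a)} For every class with $\ln|\cH|\le d$, there is an algorithm such that, under the BC, with probability at least $0.9$,
\[U_n^{\kl}-L(h_*)\le C\,\mathcal R+C\sqrt{(\ln n)/n}.\]
{\bf (b)} There is a class with $\ln|\cH|\le d$ such that, for every algorithm, some $\dist$ satisfying the BC gives, with probability at least $0.8$,
\[U_n^{\kl}-L(h_*)\ge c\,\mathcal R-C/\sqrt n.\]
{\bf (c)} For $U_n^V$, statement (a) holds with $(d/n)^{1/(2-\beta)}$ in place of $\mathcal R$.
\end{corollary}
Part (c) is essentially \cite[Theorem 7]{mgg}, and is included for comparison. The proof of (b) uses only that $U_n^{\kl}$ is valid and that
\begin{equation}\label{eq:firstorder}
U_n^{\kl}\ge L_n(P_n)+c\min\{1,\sqrt{\comp_n/n}\}\quad\text{whenever } L_n(h)\in[\tfrac15,\tfrac45]\text{ for all }h.
\end{equation}
It therefore applies to every valid bound containing a term of order $\sqrt{R_n\cdot\comp_n/n}$, where $R_n$ is a constant, the empirical error, or the empirical variance of Tolstikhin and Seldin \cite{ts}. It does not apply to hold-out bounds, which measure the error on only part of the sample.

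\section{Main Result}
\label{sec:main}
Let $1\le d\le n$, and let $\eps_0:=(d/n)^{1/(2-\beta)}$ be the usual rate for the excess risk under the BC. For a target excess risk $\eps\in[\eps_0,1]$, put $\rho:=\eps_0/\eps$ and
\[
K(\eps):=\max\left\{\frac{d^2}{n\eps},\ d\cdot\phi(\rho)\right\},\qquad
\phi(\rho):=\begin{cases}\rho^{2-\beta}&\text{if }\beta<2/3,\\ \rho^{4/3}\ln^{-1/3}(e/\rho)&\text{if }\beta=2/3,\\ \rho^{4/3}&\text{if }\beta>2/3.\end{cases}
\]

\begin{theorem}{\bf [Main Theorem]}\label{thm:main}
{\bf (a)} For every class with $\ln|\cH|\le d$ and every $\eps\in[\eps_0,1]$, there is an algorithm such that, for all $\dist$ satisfying the BC and all $\delta\in[e^{-d},1[$, with probability at least $1-\delta$,
\[
\max\{\risk(P_n),\risk_n(P_n)\}\le C\eps\qquad\text{and}\qquad\comp_n\le C\,K(\eps)+C\ln\tfrac2\delta.
\]
{\bf (b)} Let $d\ge C$ and $\eps_0\le\eps\le c$. There is a class with $\ln|\cH|\le d$ such that, for every algorithm, some $\dist$ satisfying the BC gives, with probability at least $0.9$,
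\[
\risk(P_n)>\eps\qquad\text{or}\qquad\comp_n\ge c\,K(\eps)-C.
\]
This remains true for any split point $m$, and if the two priors may also depend on $\dist$.
\end{theorem}
Since $K(\eps_0)=d$, an algorithm that learns at the optimal rate gains at most a constant factor from informed priors in the worst case. Any larger gain must be paid for in excess risk.

The proofs use the following notation:
\begin{gather*}
x:=\frac dn,\qquad r_0:=\eps_0^\beta,\qquad
\Lambda:=\begin{cases}\ln(e/\rho)&\text{if }\beta=2/3,\\1&\text{otherwise,}\end{cases}\\
\sigma:=\begin{cases}\rho^\beta&\text{if }\beta<2/3,\\(\rho^2\Lambda)^{1/3}&\text{otherwise,}\end{cases}\qquad
p:=\max\left\{\eps,\frac{r_0}{\sigma}\right\}.
\end{gather*}
From $\rho\Lambda\le1$ and $\phi(\rho)=\rho^2/\sigma$, one checks that
\begin{equation}\label{eq:facts}
\begin{gathered}
x\le\eps_0\le r_0\le1,\qquad \eps_0^2=xr_0,\qquad \rho\le\rho^\beta\le\sigma\le1,\\
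r_0\le p\le\eps^\beta,\qquad K(\eps)=\frac{d^2p}{n\eps^2}\le d.
\end{gathered}
\end{equation}

\paragraph{The Optimal Posterior.} Let $\kappa>0$ be a small constant depending on $B$. The algorithm in part (a) is
\begin{equation}\label{eq:alg}
P(S)(h)\propto e^{-\kappa d\,G_S(h)}\ \text{ for each half }S,\qquad P_n(h)\propto\sqrt{P(Z_{\le m})(h)\cdot P(Z_{>m})(h)}.
\end{equation}
For $\beta<2/3$ we take $G_S(h):=L_S(h)/\eps$, which gives a tempered Gibbs posterior. For $\beta\ge2/3$ we take
\begin{equation}\label{eq:score}
G_S(h):=\frac{L_S(h)}{\eps}+\frac1{pJ}\sum_{j=0}^{J-1}\min_{g\in\cH}\big\{\E_S|\ell_h-\ell_g|+\mu_jL_S(g)\big\},\qquad \mu_j:=2^{1-j}\,\frac{Br_0}{\eps_0},
\end{equation}
where $J:=1$ if $\beta>2/3$, and $J:=1+\lfloor\log_4(1/\sigma)\rfloor$ if $\beta=2/3$.

\paragraph{Other Priors.} Taking both priors equal to a single $\dist$-dependent distribution shows that part (b) covers the localized priors of \cite{catoni,lever}. With the prior $\E[P_n]$, it gives the lower bound $cK(\eps)-C$ on the worst-case mutual information between sample and hypothesis, for any algorithm that has excess risk at most $\eps$ with probability $1/2$ under the BC. Remark~\ref{rmk:ghost} extends it to priors that use a ghost sample.

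\paragraph{Real-Valued Losses.} For general bounded losses, nothing happens to the exponent at $\beta=2/3$.
\begin{theorem}\label{thm:real}
Suppose losses may take any value in $[0,1]$. For every $\beta\in[0,1]$, Theorem~\ref{thm:main}-(a) holds with $d\rho^{2-\beta}$ in place of $K(\eps)$, and Theorem~\ref{thm:main}-(b) holds with $d\rho^{2-\beta}/\ln^2(e/\rho)$ in place of $K(\eps)$. For $\beta>0$, the rate in Corollary~\ref{cor:main}-(a,b) becomes $(d/n)^{2/(4-\beta)}$, up to a factor $\ln(n/d)$.
\end{theorem}

\section{Motivation of the Rates}
\label{sec:motivation}
This section is informal, and the proofs do not rely on it.

To reach excess risk $\eps$ among $e^d$ hypotheses, a Gibbs posterior gives $h$ the log-weight $-(d/\eps)\risk_S(h)$. If $h$ disagrees with $h_*$ with probability $p$, this log-weight has variance about $d^2p/(n\eps^2)$. This variance is the divergence between the posteriors of the two halves. The BC gives $p\lesssim\eps^\beta$, and hence $\comp_n\lesssim d\rho^{2-\beta}$. Balancing $\eps$ against $\sqrt{\comp_n/n}$ yields the exponent $2/(4-\beta)$.

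One can force $p$ to be smaller by adding the penalty $(d/p)\Delta(h)$, provided that $\Delta(h)$ can be estimated with little noise. For the 0-1 loss, disagreement probabilities obey the triangle inequality. As a result, a minimum as in \eqref{eq:score} with $\mu\approx r^{1-1/\beta}$ estimates $\Delta(h)$, up to a shift common to all $h$, with bias $r$, for any scale $r\ge r_0$. The minimization contributes variance
\[\mu^2r/n=r^{3-2/\beta}/n.\]
The exponent changes sign at $\beta=2/3$. Above this value, the finest scale $r_0$ is also the least noisy, and the total cost is
\[
\frac{d^2p}{n\eps^2}+\frac{d\,r_0^2}{p^2}+\frac{d^2}{np},
\]
where the last term comes from estimating disagreement probabilities. Minimizing over $p$ gives $K(\eps)$. At $\beta=2/3$ all scales are equally noisy, and averaging over them gains the logarithm. The second break, $\beta=10/11$, is where the two terms of $K(\eps)$ cross at the best $\eps$.

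For the lower bound, we need the best prediction in many cells of the input space to change as $\dist$ moves along a short path. Near the point of change two hypotheses are almost tied, which violates the BC. We break all such ties by giving $h_*$ an extra advantage of order $\eps_0$, which we hide among exponentially many alternatives.

\section{Detailed Analysis}
\label{sec:analysis}
We first describe the hard problems, then prove the key lemma, and finally deduce Theorem~\ref{thm:main}-(b). We use two standard facts.

\begin{proposition}{\bf [Change of Measure; e.g.\ \cite{catoni}]}\label{prop:pb}
Let $\lambda>0$, and let $(Y_h)_{h\in\cH}$ be random variables with $\E[e^{\lambda Y_h}]\le1$. For any fixed $P_0$, with probability at least $1-\delta$, all distributions $Q$ on $\cH$ satisfy $\E_{h\sim Q}[Y_h]\le(\KL(Q\|P_0)+\ln\frac1\delta)/\lambda$.
\end{proposition}

\begin{proposition}{\bf [Daniels \cite{daniels}]}\label{prop:daniels}
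Let $F_k$ be the empirical distribution function of $k$ i.i.d.\ variables with continuous distribution function $F$. For $A\ge1$, with probability $1-1/A$, we have $F_k(u)\le A\,F(u)$ for all $u$.
\end{proposition}

\paragraph{The Hard Problems.} The construction has the following parameters: a number of cells $k$; their total mass $w\le1/4$; a finite set $\Gamma\subset[-1,1]$; an even density $\pi$ on $[-1,1]$ that is positive almost everywhere; and distributions $\nu_u$ on $\{-1,0,1\}$ that are continuously differentiable in $u\in[-1,1]$.

Let $M:=2^{\lfloor d/2\rfloor}$ and $\cH:=\Gamma^k\times[M]$. Thus a hypothesis has coordinates $h_1,\dots,h_k$ and a \emph{tag}. Draw $\theta_1,\dots,\theta_k$ from $\pi$ and $t$ uniformly from $[M]$, all independently. Let $h_*$ be the hypothesis with tag $t$ whose $i$-th coordinate is the point of $\Gamma$ nearest to $\theta_i$. An observation from $\dist_{\theta,t}$ is
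\begin{itemize}
\item with probability $1/2$, a \emph{noise} observation $(\star,y)$, where $y$ is a uniform sign;
\item with probability $r_0/4$, a \emph{key} observation $(\xi,y)$, where $\xi$ is uniform on $\{\pm1\}^{\cH}$ and $y$ is a sign with $\E[y\mid\xi]=(\eps_0/r_0)\,\xi_{h_*}$;
\item with probability $w/k$ for each $i\in[k]$, a \emph{cell} observation $(i,y)$, where $y\sim\nu_{\theta_i}$;
\item otherwise, blank.
\end{itemize}
Except in Appendix~\ref{app:real}, we take $\Gamma=\{\pm1\}$. The hypothesis $h$ predicts $+1$ at $\star$, $\xi_h$ at $\xi$, and $h_i$ at $i$, and it errs if its prediction is $-y$. The blank and the observations $(i,0)$ stand for further input points on which all hypotheses are correct, so this is a binary classification problem.

Let $\risk_1(h)$ and $\Delta_1(h)$ be the contributions of the cells to $\risk(h)$ and $\Delta(h)$. In all our examples, $\risk_1\ge0$. Every $h\ne h_*$ disagrees with $h_*$ on half of the keys, so
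\[
\risk(h)=\eps_0/8+\risk_1(h),\qquad\Delta(h)=r_0/8+\Delta_1(h).
\]
Since $r_0/8\le(\eps_0/8)^\beta$, the $(\beta,2)$-BC holds as soon as, for all $h$,
\begin{equation}\label{eq:relaxed}
\Delta_1(h)\le\risk_1(h)\qquad\text{or}\qquad\Delta_1(h)\le\tfrac18\max\{\eps_0,\risk_1(h)\}^\beta.
\end{equation}
Thus the cells need not obey the BC at excess risks below $\eps_0$. We next show that the learner cannot see why the BC holds. The \emph{null model} is the same construction with $\E[y\mid\xi]=0$ for key observations.

\begin{lemma}\label{lem:hidden}
For $d\ge C$, the laws of $(\theta,Z_{\le n})$ in the true model and in the null model are within total variation distance $0.01$.
\end{lemma}
\begin{proof}
Fix $\theta$. The likelihood ratio $q_t$ of one observation equals $1+(\eps_0/r_0)y\xi_{h_*}$ on keys, and $1$ elsewhere. In the null model, $\E[q_tq_{t'}]=1$ for $t\ne t'$, and $\E[q_t^2]=1+\eps_0^2/(4r_0)=1+x/4$. After averaging over $t$, the $\chi^2$-divergence between the laws of the sample is therefore $((1+x/4)^n-1)/M\le e^{d/4}/M$. This tends to $0$ as $d\to\infty$, since $1/4<(\ln2)/2$.
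\end{proof}

For an odd measurable function $\psi:[-1,1]\to[-1,1]$, define
\[
\tau(u):=\frac1{\pi(u)}\int_u^1\psi(s)\pi(s)\,ds,\qquad I(u):=\sum_{y:\,\nu_u(y)>0}\frac{\dot\nu_u(y)^2}{\nu_u(y)},
\]
where the dot denotes the derivative in $u$. Write $\bar h_i:=\E_{h\sim P_n}[h_i]$.

\begin{lemma}{\bf [Key Lemma: Fingerprinting for Informed Priors]}\label{lem:key}
Let $d,k\ge C$, and let $v\in\,]0,\infty[$ satisfy $v\ge nw\int\tau^2I\pi$. Let $P_n$ be any function of the sample, and let each prior be any function of $(\theta,t)$ and of its own part of the sample. Then, with probability at least $0.95$ over $(\theta,t,Z_{\le n})$,
\[
\sum_{i=1}^k\bar h_i\,\psi(\theta_i)\ge\frac k{10}\qquad\Longrightarrow\qquad\comp_n\ge\frac{k^2}{80000\,v}-10.
\]
\end{lemma}
\begin{proof}
For a cell observation $z=(i,y)$, let $\varphi(z):=\tau(\theta_i)\dot\nu_{\theta_i}(y)/\nu_{\theta_i}(y)$ and $T_h(z):=h_i\varphi(z)$. Set both to $0$ on other observations. Let $\Phi_i$ be the sum of $\varphi(Z_j)$ over the observations in cell $i$.

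A nonnegative differentiable function has zero derivative at its interior zeros. Hence, given $(\theta,t)$, the variable $\varphi(Z)$ has mean zero within each cell. It follows that
\begin{equation}\label{eq:moments}
\E[\Phi_i\mid\theta]=0,\qquad\sum_i\E[\Phi_i^2]=n\,\E[\varphi(Z_1)^2]\le v,
\end{equation}
in both models. We bound $\sum_i\bar h_i\Phi_i=\E_{h\sim P_n}\sum_jT_h(Z_j)$ from both sides.

\emph{Conditioning on the distribution.} We use the inequality $e^{s-s^2/2}\le1+s+s^2/2$, as in \cite{bercu}. It holds for all real $s$, since the derivative of $\ln(1+s+s^2/2)-s+s^2/2$ has the sign of $s$. Given $(\theta,t)$, the variable $T_h(Z)$ is centered and $|T_h|\le|\varphi|$. So for every $\lambda>0$,
\[
\E_{Z\sim\dist_{\theta,t}}\exp\Big(\lambda T_h(Z)-\tfrac{\lambda^2}2\big(\varphi(Z)^2+\E_{\dist_{\theta,t}}[\varphi^2]\big)\Big)\le1.
\]
Multiply these inequalities over one part of the sample. Conditionally on the other part, apply Proposition~\ref{prop:pb} with the prior learned there and $\delta=0.01$. Doing this for both parts and adding gives, with probability at least $0.98$,
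\[
\sum_i\bar h_i\Phi_i\le\frac{\comp_n+10}{\lambda}+\frac\lambda2\sum_{j=1}^n\big(\varphi(Z_j)^2+\E_{\dist_{\theta,t}}[\varphi^2]\big).
\]
By \eqref{eq:moments} and Markov's inequality, the last term is at most $100\lambda v$ with probability at least $0.99$.

\emph{Conditioning on the sample.} We first work in the null model. Given the sample, the $\theta_i$ are independent, with densities proportional to $\pi\mathcal L_i$. Here $\mathcal L_i(u)$ is the product of $\nu_u(y)$ over the observations in cell $i$. Moreover, $\Phi_i=\tau(\theta_i)\dot{\mathcal L}_i(\theta_i)/\mathcal L_i(\theta_i)$. The function $\tau\pi$ is absolutely continuous with derivative $-\psi\pi$, and it vanishes at $\pm1$ because $\psi\pi$ is odd. Integration by parts gives
\[\int\tau\pi\dot{\mathcal L}_i=\int\psi\pi\mathcal L_i.\]
So, given the sample, the variables $\psi(\theta_i)-\Phi_i$ are independent and centered. The $\bar h_i\in[-1,1]$ are functions of the sample, and so by \eqref{eq:moments},
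\[
\E\Big[\Big(\sum_i\bar h_i(\psi(\theta_i)-\Phi_i)\Big)^2\Big]\le\sum_i\E[(\psi(\theta_i)-\Phi_i)^2]\le k+v.
\]
By Chebyshev's inequality, $\sum_i\bar h_i(\psi(\theta_i)-\Phi_i)\le10\sqrt{k+v}$ with probability at least $0.99$. This event depends only on $(\theta,Z_{\le n})$. By Lemma~\ref{lem:hidden}, it has probability at least $0.98$ in the true model.

\emph{Conclusion.} Take $\lambda=k/(4000v)$. With probability at least $0.95$,
\[
\sum_i\bar h_i\psi(\theta_i)\le\frac{\comp_n+10}{\lambda}+\frac k{40}+10\sqrt{k+v}.
\]
If $10\sqrt{k+v}\le k/40$, the claim follows by rearranging. Otherwise, for $k\ge320000$, we have $v\ge k^2/320000$, and the claimed lower bound is negative.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}-(b)}]
Let $\Gamma=\{\pm1\}$ and $k=\lfloor d/2\rfloor$, so that $\ln|\cH|\le d$. Assume $\eps\le1/128$. We will choose $w,\pi,\nu,\psi$ so that:
\begin{enumerate}
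\item[(i)] the mean of $\nu_u$ is $16\eps\,\psi(u)/w$, where $\psi(u)$ has the sign of $u$ and $\E|\psi(\theta_1)|\ge1/3$;
\item[(ii)] $nw\int\tau^2I\pi\le Cn\eps^2/p$;
\item[(iii)] condition \eqref{eq:relaxed} holds with probability at least $0.99$ over $\theta$.
\end{enumerate}
These properties suffice. By (i),
\[
\risk(P_n)\ge\risk_1(P_n)=\frac{8\eps}k\sum_i\big(|\psi(\theta_i)|-\bar h_i\psi(\theta_i)\big).
\]
For $k\ge C$, we have $\sum_i|\psi(\theta_i)|\ge k/4$ with probability at least $0.99$. In that case, $\risk(P_n)\le\eps$ implies $\sum_i\bar h_i\psi(\theta_i)\ge k/8$. By Lemma~\ref{lem:key}, (ii) and \eqref{eq:facts}, the conclusion of the theorem then fails with probability at most $0.06$ over $(\theta,t,Z_{\le n})$. Conditionally on the event in (iii), it fails with probability at most $0.06/0.99<0.1$. Hence some $\dist_{\theta,t}$ satisfying the BC has failure probability below $0.1$.

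\emph{Case 1: $p<64000\,\eps$. We vary the amount of data in the cells.} Take $w=32\eps$, $\pi$ uniform, $\psi(u)=u|u|$, and
\[\nu_u(\operatorname{sign}u)=u^2/2,\qquad\nu_u(0)=1-u^2/2,\]
where $\nu_0$ is the point mass at $0$. Property (i) is immediate. Since $|\tau|\le1/3$ and $I\le4$, we have $nw\int\tau^2I\pi\le15n\eps$, which gives (ii). The cells are free of label noise, so $\Delta_1=\risk_1$, which gives (iii).

\emph{Case 2: $p\ge64000\,\eps$. We vary the label noise in the cells.} Here $p=r_0/\sigma$, and $\beta<1$ because $p\le\eps^\beta$. Take
\[w=p/2000,\qquad\gamma=16\eps/w\le1/2,\qquad\nu_u(\pm1)=(1\pm\gamma u)/2,\qquad\psi(u)=u.\]
Put $a:=\beta/(1-\beta)$ and $u_0:=\rho/\sigma\in[\rho,1]$. Let $\pi(u)\propto\omega(|u|)$, where
\[
\omega(u):=\begin{cases}u^{\max\{a-1,0\}}&\text{if }\beta<2/3,\\[2pt]
\min\big\{1,\ \frac{\sigma}{u_0}\max\{1,u/u_0\}^{a-1}\big\}&\text{if }\beta\ge2/3.\end{cases}
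\]
As $\omega$ is nondecreasing, $\E|\theta_1|\ge1/2$, and (i) holds. We claim that
\begin{equation}\label{eq:prior}
\Pr(|\theta_1|\le su_0)\le2\sigma s^a\ \text{ for all }s\ge1,\qquad\text{and}\qquad\int_{-1}^1\frac{du}{\pi(u)}\le C.
\end{equation}
If $\beta<2/3$, then $\Pr(|\theta_1|\le u)\le u^a$ and $u_0^a=\sigma$, and the integral is a finite constant because $a<2$.

If $\beta\ge2/3$, then $a\ge2$ and $\sigma=\Lambda u_0^2$. Hence $u\le\omega(u)\le1$ on $[0,1]$, and $\int_0^1\omega\in[\frac12,1]$. The first claim follows from $\int_0^{su_0}\omega\le su_0\,\omega(su_0)\le\sigma s^a$. For the second,
\[
\int_0^1\frac{du}{\omega(u)}\le1+\frac1\Lambda\Big(1+\int_1^{1/u_0}s^{1-a}\,ds\Big).
\]
For $a>2$, this is at most $2+1/(a-2)$. For $a=2$, it is at most $2$, since $1+\ln(1/u_0)\le\Lambda$. This proves \eqref{eq:prior}.

Now $|\tau|\pi\le1$ and $I\le2\gamma^2$. So $nw\int\tau^2I\pi\le2nw\gamma^2\int1/\pi\le Cn\eps^2/p$, which is (ii).

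For (iii), apply Proposition~\ref{prop:daniels} to $|\theta_1|,\dots,|\theta_k|$ with $A=100$. Split the cells on which $h$ differs from $h_*$ according to whether $|\theta_i|\le su_0$. By \eqref{eq:prior}, for all $h$ and all $s\ge1$,
\[
\Delta_1(h)\le200\,w\sigma s^a+\frac{\risk_1(h)}{\gamma su_0}=\frac{r_0}{2000}\Big(200\,s^a+\frac{\risk_1(h)}{16\,\eps_0s}\Big).
\]
With $s=\max\{1,\risk_1(h)/\eps_0\}^{1-\beta}$, the right-hand side is at most $\frac{201}{2000}\max\{\eps_0,\risk_1(h)\}^\beta$. This implies \eqref{eq:relaxed}.
\end{proof}

\begin{remark}\label{rmk:ghost}\normalfont
Theorem~\ref{thm:main}-(b) also holds with $\KL(P_n\|P_0)$ in place of $\comp_n$, where $P_0$ may depend on $\dist$ and on the unordered pairs $\{Z_j,Z_j'\}$ formed with an independent ghost sample, as in \cite{catoni,gsz,cmi}. Only the first step of Lemma~\ref{lem:key} changes. Given $(\theta,t)$ and the pairs, the differences $T_h(Z_j)-T_h(Z_j')$ have independent uniform signs. By Hoeffding's lemma and Proposition~\ref{prop:pb}, with probability at least $0.99$, the $P_n$-average of their sum is at most $(\KL(P_n\|P_0)+5)/\lambda+\lambda\sum_j(\varphi(Z_j)^2+\varphi(Z_j')^2)$. The ghost term $\E_{h\sim P_n}\sum_jT_h(Z_j')$ has second moment at most $v$. The lemma follows as before, with different constants.
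\end{remark}

\section{Conclusion and Future Work}
We have determined the worst-case value of informed priors for finite classes. They yield fast rates on their own, but for every $\beta>0$ they fall polynomially short of what the stability term $V_n$ provides. Our constants are far from practical, and the posterior \eqref{eq:alg} is tuned using $\beta$ and $B$ and requires a minimization over $\cH$. It would be interesting to know whether a cheap approximation of the distance penalty in \eqref{eq:score} reduces $\comp_n$ on real data.

\appendix
\section{Proof of Theorem~\ref{thm:main}-(a)}
\label{app:upper}
We show that the posteriors of the two halves are small perturbations of one deterministic distribution. We need two lemmas.

\begin{lemma}\label{lem:geo}
Let $Q\propto\Pi e^{u}$, $Q'\propto\Pi e^{u'}$ and $\bar Q\propto\sqrt{QQ'}$ be distributions on $\cH$. Then
\[\KL(\bar Q\|Q)+\KL(\bar Q\|Q')\le2\ln\E_\Pi[e^{|u|}]+2\ln\E_\Pi[e^{|u'|}].\]
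\end{lemma}
\begin{proof}
The left-hand side equals $\ln\E_\Pi[e^u]+\ln\E_\Pi[e^{u'}]-2\ln\E_\Pi[e^{(u+u')/2}]$. By Jensen's inequality, the last term, with its sign, is at most $\E_\Pi|u|+\E_\Pi|u'|\le\ln\E_\Pi[e^{|u|}]+\ln\E_\Pi[e^{|u'|}]$.
\end{proof}

\begin{lemma}\label{lem:tal}
Let $\mathcal F$ be a finite set of functions with $|f|\le U$. For independent $Z_i$, let $A:=\max_{f\in\mathcal F}\sum_if(Z_i)$ and $V:=\E\max_{f\in\mathcal F}\sum_if(Z_i)^2$. If $U$ is below a small absolute constant, then $\E[e^{2|A-\E A|}]\le Ce^{CV}$.
\end{lemma}
\begin{proof}
Talagrand's inequality \cite[Theorem 1.4]{talagrand} states that, for an absolute constant $C'$ and all $y>0$,
\[
\Pr(|A-\E A|\ge y)\le C'\exp\Big(-\frac{y}{C'U}\ln\Big(1+\frac{yU}V\Big)\Big).
\]
The right-hand side is at most $C'\exp(-y^2/(C'(V+yU)))$. For $U\le1/(6C')$ and $y\ge6C'V$, this is at most $C'e^{-3y}$. Integrating the tail gives the claim.
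\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}-(a)}]
Write $K=K(\eps)$. Let $\chi=1$ if $\beta\ge2/3$, and $\chi=0$ otherwise. The BC implies that
\begin{equation}\label{eq:linear}
\Delta(h)\le Bs^\beta(1+\risk(h)/s)\qquad\text{for all }s>0.
\end{equation}

\emph{Step 1: A good event.} By Bernstein's inequality, a union bound and $\delta\ge e^{-d}$, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for both halves $S$ and all $h$,
\begin{equation}\label{eq:good}
\max\{|\risk_S(h)-\risk(h)|,\ |\Delta_S(h)-\Delta(h)|\}\le C\big(\sqrt{x\Delta(h)}+x\big).
\end{equation}
By \eqref{eq:linear} with $s=\eps_0$, we have $x\Delta(h)\le B\eps_0(\eps_0+\risk(h))$. So on $\mathcal E$,
\begin{equation}\label{eq:iso}
|\risk_S(h)-\risk(h)|\le\risk(h)/2+C\eps_0.
\end{equation}

\emph{Step 2: Localizing the minima.} Suppose $\chi=1$. For $0\le j<J$, put $r_j:=4^jr_0\le p$. If $j>0$, then $\beta=2/3$ and $\mu_j=2Br_j^{-1/2}$. Hence, in all cases,
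\[
\mu_j\ge1,\qquad\mu_j^2x\le4B^2r_0,\qquad\mu_j^2r_j=4B^2r_0^2/x,\qquad\Delta(g)\le Br_j+\mu_j\risk(g)/2,
\]
where the last inequality is \eqref{eq:linear} with $s=8^j\eps_0$. Define
\[
f_{h,g,j}:=|\ell_h-\ell_{h_*}|-|\ell_h-\ell_g|-\mu_j(\ell_g-\ell_{h_*}),\qquad\text{so that}\qquad|f_{h,g,j}|\le2\mu_j|\ell_g-\ell_{h_*}|.
\]
Since the loss is binary, $\E_S|\ell_g-\ell_{h_*}|=\Delta_S(g)$. The $j$-th minimum in \eqref{eq:score} thus equals
\[\Delta_S(h)+\mu_jL_S(h_*)-\max_g\E_Sf_{h,g,j}.\]
On $\mathcal E$, the triangle inequality and \eqref{eq:good} give
\begin{align*}
\E_Sf_{h,g,j}&\le\Delta_S(g)-\mu_j\risk_S(g)\\
&\le2Br_j-\Delta(g)+C\mu_j\big(\sqrt{x\Delta(g)}+x\big)\le C_1r_j-\Delta(g)/2,
\end{align*}
where $C_1$ depends only on $B$. As $f_{h,h_*,j}=0$, the maximum lies in $[0,C_1r_j]$. It is attained in the deterministic set $\cH_j:=\{g:\Delta(g)\le2C_1r_j\}$.

Take $\kappa\le\min\{1/C_1,1/(16B)\}$, and define
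\[
W_h:=\kappa d\Big(\frac{\risk_S(h)}\eps+\chi\frac{\Delta_S(h)}p\Big),\qquad A_h:=\frac{\kappa d}{pJ}\sum_{j<J}\max_{g\in\cH_j}\E_Sf_{h,g,j},
\]
with $A_h:=0$ if $\chi=0$. Always $A_h\ge0$. In both cases we have, on $\mathcal E$,
\begin{equation}\label{eq:form}
P(S)(h)\propto e^{-W_h+A_h}\qquad\text{and}\qquad A_h\le d.
\end{equation}

\emph{Step 3: Fluctuations of $W_h$.} Let $\bar W_h:=\E[W_h]\ge0$. The variable $W_h$ is a sum of $m$ i.i.d.\ terms, each at most $(4\kappa x/\eps)|\ell_h-\ell_{h_*}|\le1/2$ in absolute value. From $e^y\le1+y+y^2$ for $|y|\le1$, and from \eqref{eq:facts}, we get
\[\E[e^{\pm2(W_h-\bar W_h)}]\le\exp\big(32\kappa^2K\Delta(h)/p\big).\]
Moreover, $\Delta(h)/p\le B(1+\bar W_h/(\kappa d))$. For $\chi=1$, this follows from the definition of $W_h$. For $\chi=0$, it follows from $p=\eps^\beta$ and \eqref{eq:linear} with $s=\eps$. Therefore
\begin{equation}\label{eq:W}
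\E[e^{2|W_h-\bar W_h|}]\le2\exp\big(2K(1+\bar W_h/d)\big).
\end{equation}

\emph{Step 4: Fluctuations of $A_h$.} Suppose $\chi=1$. Then $A_h$ is the maximum, over $(g_j)\in\prod_j\cH_j$, of $\sum_{z\in S}f(z)$, where $f:=\frac{2\kappa x}{pJ}\sum_jf_{h,g_j,j}$. The $\mu_j$ halve at each step and the loss is binary, so
\[
|f|\le\frac{8\kappa x}{pJ}\max_j\mu_j|\ell_{g_j}-\ell_{h_*}|\le\frac{16B\kappa\eps_0}p\le16B\kappa.
\]
By Jensen's inequality,
\[\E\max_{g\in\cH_j}m\Delta_S(g)\le\ln\sum_{g\in\cH_j}\E[e^{m\Delta_S(g)}]\le d+Cmr_j\le Cnr_j.\]
Bounding the squared maximum over $j$ by the sum of squares, the quantity $V$ of Lemma~\ref{lem:tal} satisfies
\[
V\le\frac{Cx^2}{p^2J^2}\sum_{j<J}\mu_j^2\,nr_j\le\frac{Cd\,r_0^2}{p^2J}\le\frac{Cd\sigma^2}\Lambda=\frac{Cd\rho^2}\sigma\le CK.
\]
Here we used $J\ge c\Lambda$, which for $\beta=2/3$ follows from $\sigma\le\rho^{1/3}$. For small enough $\kappa$, the lemma gives
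\begin{equation}\label{eq:A}
\E[e^{2|A_h-\E A_h|}]\le Ce^{CK}.
\end{equation}
This holds trivially if $\chi=0$.

\emph{Step 5: The complexity term.} Let $\bar A_h:=\min\{\E A_h,d\}$ and $\Pi(h)\propto e^{-\bar W_h+\bar A_h}$. This distribution is deterministic and is the same for both halves. Its normalizer is at least $1$, since $\bar W_{h_*}=0$. Hence $\E_\Pi[e^{\bar W_h}]\le|\cH|e^d\le e^{2d}$. As $K\le d$, Jensen's inequality gives $\E_\Pi[e^{K\bar W_h/d}]\le e^{2K}$. By \eqref{eq:W}, \eqref{eq:A} and Cauchy--Schwarz, the variable
\[N_S:=\E_{h\sim\Pi}\exp\big(|W_h-\bar W_h|+|A_h-\E A_h|\big)\]
has expectation at most $Ce^{CK}$. By Markov's inequality, with probability at least $1-\delta/2$, both halves satisfy $\ln N_S\le CK+C\ln\frac2\delta$.

On $\mathcal E$, \eqref{eq:form} gives $P(S)\propto\Pi e^u$ with $u_h=(\bar W_h-W_h)+(A_h-\bar A_h)$. Also $|A_h-\bar A_h|\le|A_h-\E A_h|$, because $A_h\le d$. So $\E_\Pi[e^{|u|}]\le N_S$, and Lemma~\ref{lem:geo} yields the bound on $\comp_n$.

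\emph{Step 6: The excess risk.} On $\mathcal E$, we have $P_n(h)\propto e^{-H_h}$, where $H_h$ is the average of $W_h-A_h$ over the two halves. The entropy of $P_n$ is at most $d$ and $H_{h_*}\le0$, so
\[\E_{h\sim P_n}[H_h]\le d-\ln\sum_he^{-H_h}\le d.\]
Since $H_h\ge\kappa d\,\risk_n(h)/\eps-d$, we get $\risk_n(P_n)\le2\eps/\kappa$. By \eqref{eq:iso}, also $\risk(P_n)\le C\eps$.
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}
The function $K$ is continuous and decreasing, with $K(\eps_0)=d$. So the equation $n\eps^2=K(\eps)$ has a unique solution $\eps_1\in[\eps_0,\sqrt x]$. It is the larger of the solutions for the two terms of $K$.

The first term gives $x^{2/3}$. The second gives $\eps^{4-\beta}=x^2$ if $\beta<2/3$, and $\eps^{10/3}=x\,\eps_0^{4/3}\Lambda^{-1/3}$ otherwise. For $\beta>2/3$, the latter solution is $x^{(10-3\beta)/(20-10\beta)}$, which is at least $x^{2/3}$ exactly when $\beta\le10/11$. For $\beta=2/3$, it is $x^{3/5}\Lambda^{-1/10}$, where $\Lambda$ is of order $\ln(1/x)$. Thus $c\mathcal R\le\eps_1\le C\mathcal R$. Since $\beta>0$, we also have $\eps_0/\eps_1\to0$ as $x\to0$.

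By Hoeffding's inequality, $|L_n(h_*)-L(h_*)|\le C/\sqrt n$ with probability at least $0.99$. We assume this event below.

\paragraph{Part (a).} By Pinsker's inequality, $U_n^{\kl}\le L_n(h_*)+\risk_n(P_n)+\sqrt{(\comp_n+\zeta_n)/(2n)}$. Apply Theorem~\ref{thm:main}-(a) with $\eps=\eps_1$ and $\delta=0.05$.

\paragraph{Part (b).} The inequality $\kl(q\|u)\le(u-q)^2/(u(1-u))$ gives \eqref{eq:firstorder} with $c=1/10$. Take the class and the distribution from the proof of Theorem~\ref{thm:main}-(b), with $\eps=\eps_1$. With probability at least $0.99$, each of $(\star,1)$ and $(\star,-1)$ makes up at least a fifth of the sample, and then $L_n(h)\in[\frac15,\frac45]$ for all $h$. With probability at least $0.99$, \eqref{eq:iso} holds, and then $\risk_n(P_n)\ge-C\eps_0$. All these events, the validity of $U^{\kl}_n$, and the conclusion of the theorem hold together with probability at least $0.8$.

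If $\risk(P_n)>\eps_1$, then $U_n^{\kl}\ge L(P_n)>L(h_*)+\eps_1$. Otherwise $\comp_n\ge cn\eps_1^2-C$, and \eqref{eq:firstorder} gives
\[U_n^{\kl}\ge L(h_*)+c\eps_1-C\eps_0-C/\sqrt n.\]
For $x\le c$, the term $C\eps_0$ is absorbed into $c\eps_1$.

\paragraph{Part (c).} Take uniform priors, let $\hat h$ be the empirical risk minimizer, and let $P_n$ be the point mass at $\hat h(Z_{\le n})$. Then $\comp_n\le2d$ and $L_n(P_n)\le L_n(h_*)$. On $\mathcal E$, the three minimizers involved have excess risk at most $C\eps_0$, by \eqref{eq:iso}. By the BC and \eqref{eq:good}, each has $\Delta_S\le Cr_0$ on both halves. Hence $V_n\le Cr_0$, and the claim follows from $\sqrt{r_0x}=\eps_0$. \qed

\paragraph{Fixed Priors.} For completeness, we justify the first row of Table~\ref{tab:rates}, which is folklore. The upper bound follows by taking a uniform prior and the empirical risk minimizer.

For the lower bound, let $k=\lfloor d\rfloor$ and $\cH=\{\pm1\}^k$. Put half of the mass on noise observations, and spread the rest evenly over $k$ cells, labeled without noise by $s\in\{\pm1\}^k$. Then $\Delta=\risk$ and $\risk_n\ge0$. Apply Proposition~\ref{prop:pb} to $Y_h=\langle h,s\rangle-k/4$, with $s$ uniform and $\lambda=\delta=1/2$. It shows that for every fixed $P_0$ there is an $s$ such that $\risk(Q)\le1/8$ implies $\KL(Q\|P_0)\ge k/8-\ln2$. The argument of part (b) now gives the lower bound $c\sqrt{d/n}-C/\sqrt n$.

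\section{Proof of Theorem~\ref{thm:real}}
\label{app:real}
For the upper bound, use $G_S(h)=L_S(h)/\eps$ and follow Appendix~\ref{app:upper} with $\chi=0$ and $p=\eps^\beta$. That case uses neither $\beta<2/3$ nor that the loss is binary.

For $\beta=1$, the lower bound follows from Theorem~\ref{thm:main}-(b). For $\beta<1$, we use the construction of Section~\ref{sec:analysis}. Let $\Gamma$ consist of $\lceil10/\sqrt\rho\rceil+1$ equally spaced points from $-1$ to $1$, and let $k=\lfloor d/(2\ln|\Gamma|)\rfloor$, so that $\ln|\cH|\le d$. We may assume $k\ge C$, as otherwise the claimed bound is negative. Take $\pi$ uniform, $\psi(u)=u$, $w=\eps^\beta/8$, and $\nu_u(\pm1)=(1\pm\gamma u)/2$ with $\gamma=80\eps/w$. For $\eps\le c$, we have $\gamma\le1/2$. Change the loss on cell observations to
\[
\ell_h(i,y):=\tfrac12+\tfrac14\big(\gamma h_i^2/2-h_iy\big)\in[0,1].
\]
Its mean in cell $i$ is $\gamma(h_i-\theta_i)^2/8$, plus a term that does not depend on $h$. Each coordinate of $h_*$ is within $\sqrt\rho/10$ of $\theta_i$, so
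\begin{equation}\label{eq:real}
\frac1k\sum_i(h_i-\theta_i)^2\le\frac{\risk_1(h)}{10\eps}+\frac\rho{100}.
\end{equation}
In cell $i$, we have $|\ell_h-\ell_{h_*}|\le|h_i-h_{*,i}|/2\le|h_i-\theta_i|$. With \eqref{eq:real}, this gives
\[
\Delta_1(h)\le w\min\big\{1,\ \max\{\eps_0,\risk_1(h)\}/\eps\big\}\le\tfrac18\max\{\eps_0,\risk_1(h)\}^\beta.
\]
So the BC holds for every $(\theta,t)$, by \eqref{eq:relaxed}.

With probability at least $0.99$, we have $\sum_i\theta_i^2\ge0.31k$. If in addition $\risk(P_n)\le\eps$, then \eqref{eq:real} and $2h_i\theta_i\ge\theta_i^2-(h_i-\theta_i)^2$ give $\sum_i\bar h_i\theta_i\ge k/10$. Lemma~\ref{lem:key} applies with $v=8nw\gamma^2\le Cd/\rho^{2-\beta}$. Since $k\ge cd/\ln(e/\rho)$, averaging over $(\theta,t)$ proves the lower bound.

The last statement of the theorem follows by repeating parts (a) and (b) of Appendix~\ref{app:cor} with $\eps=x^{2/(4-\beta)}$. \qed

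\end{document}
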